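# A One-Martingale Proof of the Asymptotic Normality of LD Score Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof that the LD score regression estimators of heritability and genetic covariance are consistent and asymptotically normal in the misspecified high-dimensional model of Jiang, Jiang, Paul, Zhang and Zhao (2023). A telescoping identity writes the estimation error as a martingale plus a negligible remainder. The same identity, with a different weight matrix, gives the conditional variances of that martingale. One application of the martingale central limit theorem then covers both estimators, with any sample overlap, and no trace of a product of random matrices is computed. The variances come out in closed form. They show that the published heritability variance needs a correction when the SNPs are correlated, as do two coefficients of the published variance for overlapping samples.

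*Key words and phrases:* asymptotic normality, C-dependence, consistency, genetic covariance, heritability, martingale, summary statistics

## 1. Introduction

Genome-wide association studies (GWAS) commonly release one z-score for each single-nucleotide polymorphism (SNP) and withhold the individual records. Linkage disequilibrium (LD) score regression, or LDSC (Bulik-Sullivan et al. (2015a,b)), estimates heritability and genetic covariance from these z-scores. It is derived as though every SNP affected the trait. Jiang et al. (2023), called J below, studied it when only a fraction of the SNPs are causal. Their main result is asymptotic normality, given for heritability in Theorem J2 and for genetic covariance in Theorems J4, J6 and J7. Theorems J1, J3 and J5 give consistency. (The prefix J marks their numbering.)

Xue and Zhao (2023) prove asymptotic normality for fixed effects and estimated LD scores, assuming Gaussian genotypes with block-diagonal LD. Sun et al. (2026) report another derivation of the variance in that Gaussian setting. Azriel, Davenport and Schwartzman (2025) allow more general genotypes, but treat consistency only. These results do not contain J's limit theorems.

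J conditions on the genotypes and the causal set. The estimator is then a Gaussian quadratic form, whose variance involves traces of products of up to eight genotype matrices. (This description rests on J's main text; I have not seen its supplement.) Here the effects are revealed first and the subjects afterward, one at a time. Each subject contributes three products of two linear forms, so its conditional variance is determined by a few inner products. The hardest of these is itself an LDSC-type statistic of the earlier subjects, and the consistency argument already gives its limit.

Splitting a quadratic statistic into martingale differences is a classical device; see Hall (1984), Bai and Saranadasa (1996) and, for regression, Zhong and Chen (2011). Related moment estimators were studied by Dicker (2014) and, as U-statistics, by Chen, Liu and Mukherjee (2024). Jiang, Xu, Zhang and Zhao (2024) condition on the random effects to decompose a similar statistic for count data. The simplification offered here is to put all the randomness into one martingale and to use one expansion for both the estimator and its conditional variance.

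### 1.1 LDSC estimation under model misspecification

Two studies observe subject sets $I_1,I_2$ with union $\{1,\dots,N\}$. Put $n_r=|I_r|$ and $n_{\rm o}=|I_1\cap I_2|$. As $p\to\infty$, the ratios $n_r/p$ stay bounded away from $0$ and $\infty$. For $r=1,2$, the phenotypes and z-scores are

$$\phi_{ri}=x_i'\beta_r+\epsilon_{ri},\qquad z_{rj}=n_r^{-1/2}\sum_{i\in I_r}x_{ij}\phi_{ri}.$$

The genotype vectors $x_i\in\mathbb R^p$ are independent and centered, with a common covariance matrix $R=(r_{jk})$ and $r_{jj}=1$. The LD scores are $l_j=\sum_k r_{jk}^2$. Let

$$G=\begin{pmatrix}h_1^2&\rho_{\rm g}\\ \rho_{\rm g}&h_2^2\end{pmatrix},\qquad V=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad \rho=\rho_{\rm g}+\rho_{\rm e}.$$

The pairs $(\epsilon_{1i},\epsilon_{2i})$ are independent $N(0,V-G)$.

Causal SNPs are marked by i.i.d. pairs $(b_{1j},b_{2j})\in\{0,1\}^2$, collected in $b$. Put $m_{rs}=\sum_j b_{rj}b_{sj}$ and $\omega_{rs}={\rm E}(b_{rj}b_{sj})>0$, and abbreviate $\omega_r=\omega_{rr}$, $\omega=\omega_{12}$. Given $b$, the pairs $(\beta_{1j},\beta_{2j})$ are independent and centered normal, with

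$$\Omega_{j,rs}={\rm Cov}(\beta_{rj},\beta_{sj}\mid b)=G_{rs}b_{rj}b_{sj}/m_{rs}.\tag{1.1}$$

The genotypes, the errors and $(b,\beta_1,\beta_2)$ are mutually independent.

The one-trait model is the case in which the two studies coincide: $I_1=I_2$, $b_{1j}=b_{2j}$, $G_{rs}=h^2$ and $\rho=1$. The subscript $r$ is then dropped. For two traits, assume (J2.8), that is, $\rho_{\rm g}=0$ or $\rho_{\rm g}^2\omega_1\omega_2<h_1^2h_2^2\omega^2$.

Let $\mathcal E$ be the event that $m_{rs}\ge p\omega_{rs}/2$ for all $r,s$ and that the matrices (1.1) are nonnegative definite. By Hoeffding's inequality, ${\rm P}(\mathcal E^c)$ is exponentially small. As in J, a convention is needed on $\mathcal E^c$, and it does not affect limits in probability or in distribution. I set $\beta_r=0$ and $\Omega_{j,rs}=0$ there.

## 2. Asymptotic theory

### 2.1 Definition and key proposition

**Definition.** A random vector is *C-dependent* if its subvectors are mutually independent whenever their index sets are at pairwise distance greater than $C$.

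Throughout, each $x_i$ is C-dependent for a fixed integer $C$, and ${\rm E}x_{ij}^8$ is uniformly bounded. In particular, $1\le l_j\le 2C+1$.

J's standardized binomial genotypes satisfy the moment bound when the minor allele frequencies stay away from zero. Some such bound is implicit in J, because Theorem J1 fails without it. Indeed, take independent SNPs of frequency $p^{-3}$. With probability tending to one, the sample contains no minor allele. Hence $\max_j z_j^2\to0$ in probability, and the estimator (2.1) below equals $-p/n+o_{\rm P}(1)$.

All the estimators derive from one statistic. For a deterministic $W={\rm diag}(w_j)$ with uniformly bounded entries, let

$$T=(n_1n_2)^{-1/2}\sum_{j=1}^p w_jz_{1j}z_{2j}.$$

Write $\langle B\rangle={\rm tr}(B)/p$, $\alpha_r=p/n_r$ and $\alpha_{\rm o}=pn_{\rm o}/(n_1n_2)$. Define

$$t_0=\langle W\rangle,\quad t_1=\langle WR^2\rangle,\quad t_2=\langle WRWR\rangle,\quad t_3=\langle WRWR^2\rangle,$$

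$$\lambda=\alpha_{\rm o}t_0,\quad M=RWR+\lambda R,\quad \nu=p^{-1}\sum_jM_{jj}^2,\quad \theta=\rho_{\rm g}t_1+\lambda\rho.$$

The causal set, the effect sizes and the subjects contribute the respective variances

$$v_1=\rho_{\rm g}^2(\omega^{-1}-1)(\nu-\langle M\rangle^2),$$

$$v_2=(h_1^2h_2^2+\rho_{\rm g}^2)(\langle M^2\rangle-\nu)+\Big(\frac{h_1^2h_2^2\omega}{\omega_1\omega_2}+\frac{\rho_{\rm g}^2}{\omega}\Big)\nu,$$

$$\begin{aligned}
v_3={}&(\alpha_1\alpha_2+\rho^2\alpha_{\rm o}^2)t_2+(\alpha_1h_2^2+\alpha_2h_1^2+2\alpha_{\rm o}\rho\rho_{\rm g})t_3\\
&+\{(\alpha_1+\alpha_2)\rho_{\rm g}^2+2\alpha_{\rm o}h_1^2h_2^2\}t_1^2+\alpha_1\alpha_2(1+\rho^2)\lambda t_0\\
&+2\lambda t_1\{\alpha_1(h_2^2+\rho\rho_{\rm g})+\alpha_2(h_1^2+\rho\rho_{\rm g})\}.
\end{aligned}$$

These quantities depend on $p$ and are bounded. They are not assumed to converge.

**Proposition 1.** *Let $v=v_1+v_2+v_3$. Then $T-\theta=O_{\rm P}(p^{-1/2})$. If $\liminf v>0$, then $\sqrt{p/v}\,(T-\theta)\xrightarrow{\rm d}N(0,1)$.*

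The proposition and the three theorems below are proved in Sections S1–S3.

### 2.2 Heritability

With $\tau_p=n/p$ and $u_j=\tau_pl_j$, the estimator is

$$\hat h^2=\sum_ju_j(z_j^2-1)\Big/\sum_ju_j^2.\tag{2.1}$$

**Theorem 1.** *In the one-trait model, $\hat h^2$ is consistent and $\sqrt n(\hat h^2-h^2)/\sigma_p\xrightarrow{\rm d}N(0,1)$. Here, with $w_j=pl_j/\sum_kl_k^2$,*

$$\begin{aligned}
\sigma_p^2={}&\frac{2t_2}{\tau_p}+2\lambda^2+4h^2(t_3+2\lambda)+4h^4\\
&+\tau_ph^4\Big[2\langle M^2\rangle+\frac{1-\omega}{\omega}\{3\nu-(1+\lambda)^2\}\Big],
\end{aligned}\tag{2.2}$$

*which is bounded away from $0$ and $\infty$.*

For independent SNPs and $\tau_p\to\tau$, (2.2) tends to

$$2\tau^{-1}+2\tau^{-2}+4h^2(1+2/\tau)+4h^4+2h^4\tau(1+1/\tau)^2/\omega.$$

This is (J2.6) with the powers of $h^2$ collected.

### 2.3 Genetic covariance

Put $n_\cdot=n_1+n_2$ and $a=n_\cdot/p$.

*1. Independent SNPs.* Here $n_{\rm o}=0$ and $\hat\rho_{\rm g}=(n_1n_2)^{-1/2}\sum_jz_{1j}z_{2j}$.

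**Theorem 2.** *This estimator is consistent, and $\sqrt{n_\cdot}(\hat\rho_{\rm g}-\rho_{\rm g})/\sigma_p\xrightarrow{\rm d}N(0,1)$, where*

$$\sigma_p^2=a\Big\{\alpha_1\alpha_2+\alpha_1(h_2^2+\rho_{\rm g}^2)+\alpha_2(h_1^2+\rho_{\rm g}^2)+\frac{h_1^2h_2^2\omega}{\omega_1\omega_2}+\frac{\rho_{\rm g}^2}{\omega}\Big\}.$$

When the ratios $n_r/p$ converge, the limit of $\sigma_p^2$ is (J2.12) multiplied out.

*2. C-dependent SNPs.* Now $n_{\rm o}$ is arbitrary. Let $\bar l$ be the mean LD score and $s_p=\sum_j(l_j-\bar l)^2$. The least squares slope (J2.14) is

$$\hat\rho_{\rm g}=\frac{p}{s_p\sqrt{n_1n_2}}\sum_j(l_j-\bar l)z_{1j}z_{2j}.$$

**Theorem 3.** *(a) If $s_p/\sqrt p\to\infty$, then $\hat\rho_{\rm g}$ is consistent.*

*(b) If $\liminf s_p/p>0$, then $\sqrt{n_\cdot}(\hat\rho_{\rm g}-\rho_{\rm g})/\sigma_p\xrightarrow{\rm d}N(0,1)$. Here $\sigma_p^2=av$ is computed with $w_j=p(l_j-\bar l)/s_p$, so that $t_0=\lambda=0$ and $t_1=1$.*

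## 3. Comparison with the published variances

This section translates the variances into J's notation. It is not used in proving Theorems 1–3.

### 3.1 Heritability

The constants $\gamma_1,\dots,\gamma_8$ of Theorem J2 are limits of normalized sums such as

$$\gamma_2=\lim p^{-2}\sum u_{j_1}u_{j_3}{\rm E}(x_{1j_1}x_{1j_2}^2x_{1j_3})r_{j_3j_4}r_{j_4j_1}.$$

A squared factor can be replaced by 1 unless its index is within $C$ of another index in the same expectation. In each sum, the exceptional tuples contribute $O(1/p)$.

Let $U={\rm diag}(u_j)$ and $t_4=\langle WR^2WR^2\rangle$. Since $W=\tau_pU/\langle U^2\rangle$, J's constants $\tau_2=\lim\langle U^2\rangle$, $\phi$, $\gamma$ and $\gamma_k$ satisfy

$$(\tau/\tau_2)^2(\gamma_1,\dots,\gamma_8)=\lim\,(t_4,\ t_3,\ t_0,\ t_2,\ t_0^2,\ t_3,\ t_2+2t_0,\ t_0^2),$$

$$\phi\tau/\tau_2=\lim t_2/\tau,\qquad \tau/\gamma-1=\lim\{\nu-(1+\lambda)^2\}.$$

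Substitute these into (J2.5), and use $t_0=\tau_p\lambda$ and $\langle M^2\rangle=t_4+2\lambda\langle WR^3\rangle+\lambda^2\langle R^2\rangle$. The published variance minus (2.2) is

$$2h^4\Big\{4t_3-2t_0\langle WR^3\rangle-2+\frac{t_2-t_0^2\langle R^2\rangle}{\tau}\Big\}+o(1).\tag{3.1}$$

This tends to zero for independent SNPs, but not in general. Take i.i.d. pairs of SNPs, with correlation $r\in(0,1)$ within each pair. All the limits required in Theorem J2 exist. Also $W=I/(1+r^2)$ and $\langle R^3\rangle=1+3r^2$, so (3.1) tends to

$$4h^4r^2(1-r^2)/(1+r^2)^2,$$

which is positive when $h>0$. Thus (J2.5) is incorrect as printed. It becomes asymptotically equal to (2.2) after the replacements

$$6\gamma_2\ \mapsto\ 2\gamma_2+2\langle U\rangle\langle UR^3\rangle+2\langle UR^2\rangle^2,\qquad 2\gamma_4\ \mapsto\ \gamma_4+\langle U\rangle^2\langle R^2\rangle.$$

Under J's hypotheses, the corrected variance converges whenever $\langle UR^3\rangle$ does.

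For an independent check, set $h^2=\omega=1$ in the example and let $S=n^{-1}\sum_ix_ix_i'$. Given the genotypes, $\sqrt n\,\hat h^2$ has variance $2\tau_p\langle S^4\rangle/(1+r^2)^2$. In the classical limit of $\langle S^4\rangle$ (Yin (1986)), the coefficient of $1/\tau$ is $4\langle R^3\rangle+2\langle R^2\rangle^2$. This agrees with (2.2), whereas (J2.5) has $6\langle R^3\rangle$ in that place.

### 3.2 Genetic covariance

**Proposition 2.** *Under the hypotheses of Theorem J6, the variance in Theorem 3(b) converges to the one printed there. The same holds for Theorem J7, once $\mu_2/\omega_2$ is changed to $\mu_2/\omega$ and the coefficient of $\lambda_{6,\rm o}$ is changed to $\rho_{\rm e}^2$.*

The proof is in Section S4.

## 4. Discussion

Theorems 1–3 cover all seven theorems of J, with the corrections in Section 3. They need neither identically distributed subjects nor J's lists of limits. Beyond elementary inequalities, the proof uses only the Marcinkiewicz–Zygmund inequality and the martingale central limit theorem.

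The proof also shows why the variance depends on the genotypes only through $R$. Every product in a subject's increment contains a phenotype, and no single SNP has a large effect on a phenotype. Fourth cumulants therefore drop out.

As in J's theorems, the LD scores are known and $C$ is fixed. Estimation of the scores from a reference panel is not treated.

## Supplementary Material

### S1. Tools

Below, $K$ is a constant that may change from line to line, and $|\cdot|$ is the Euclidean norm. The notation $Y=O_q(c)$ means $\|Y\|_q=({\rm E}|Y|^q)^{1/q}\le Kc$, uniformly in $p$ and all indices.

Call a matrix *banded* if it is deterministic and symmetric, with bounded bandwidth and bounded entries. Its operator norm is then bounded. The matrices $R$, $W$, $M$ and $WRW$ are banded, and $RBR$ is banded if $B$ is.

Two standard results are used.

* **Marcinkiewicz–Zygmund inequality** (combined with Minkowski's). For independent centered $Y_j$ and $q\ge2$,
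$$\Big\|\sum_jY_j\Big\|_q^2\le K_q\sum_j\|Y_j\|_q^2.\tag{S.1}$$
* **Martingale central limit theorem** (Hall and Heyde (1980), Corollary 3.1 and the remarks after it). Suppose that a martingale difference array $\Delta_{pk}$ has $\sum_k{\rm E}\Delta_{pk}^4\to0$, and that the sum of its conditional variances tends in probability to a constant $\sigma^2$. Then $\sum_k\Delta_{pk}\xrightarrow{\rm d}N(0,\sigma^2)$.

Fix a subject, with genotype vector $x$ and fourth joint cumulants $\kappa_{j_1j_2j_3j_4}$. For $k=1,\dots,4$, let $Z_k$ be $y_k'x$ plus a linear combination of that subject's errors. The errors are Gaussian and independent of $x$, so the definition of the fourth cumulant gives

$$\begin{aligned}
{\rm Cov}(Z_1Z_2,Z_3Z_4)={}&{\rm E}(Z_1Z_3){\rm E}(Z_2Z_4)+{\rm E}(Z_1Z_4){\rm E}(Z_2Z_3)\\
&+\sum\kappa_{j_1j_2j_3j_4}y_{1j_1}y_{2j_2}y_{3j_3}y_{4j_4}.
\end{aligned}\tag{S.2}$$

**Lemma 1.** *For fixed vectors $y,\tilde y$, banded $B$, and any matrix $A$:*

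*(a) $\|y'x\|_8\le K|y|$;*

*(b) $\|x'Bx-{\rm tr}(BR)\|_4\le K\sqrt p$;*

*(c) $\big|\sum\kappa_{j_1j_2j_3j_4}A_{j_1j_2}y_{j_3}\tilde y_{j_4}\big|\le K\max_{j,k}|A_{jk}|\,|y|\,|\tilde y|$.*

*Proof.* The variables in (a) and (b) are sums over $j$ of $y_jx_j$ and of $\sum_kB_{jk}(x_jx_k-r_{jk})$, respectively. Split $j$ into residue classes modulo a sufficiently large constant. Within each class the summands are independent, and (S.1) applies.

For (c), the cumulants are bounded, and they vanish when the variables split into two independent groups. A nonzero term therefore has all four indices within $3C$ of one another. The sum is at most $K\max|A_{jk}|\sum_{|j_3-j_4|\le3C}|y_{j_3}\tilde y_{j_4}|$, and Cauchy–Schwarz finishes the proof. ∎

### S2. Two expansions

Realize $(\beta_1',\beta_2')'$ as $\Omega^{1/2}\zeta$. Here $\Omega$ is the covariance matrix given $b$, of norm at most $K/p$, and $\zeta\sim N(0,I_{2p})$ is independent of $b$, the genotypes and the errors. Gaussian moments give, for each fixed $q$,

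$$|\beta_r|=O_q(1),\qquad \max_j|\beta_{rj}|\le\Big(\sum_j\beta_{rj}^4\Big)^{1/4}=O_4(p^{-1/4}).\tag{S.3}$$

**Lemma 2 (effects).** *For banded $B$ and $r,s\in\{1,2\}$,*

$$p\{\beta_r'B\beta_s-G_{rs}\langle B\rangle\}=\sum_{j=1}^pA_j+\sum_{j=1}^{2p}\eta_j(g_j^2-1)+O_2(1),$$

*where $A_j=G_{rs}(B_{jj}-\langle B\rangle)(b_{rj}b_{sj}/\omega_{rs}-1)$, the $\eta_j$ are uniformly bounded functions of $b$, and the $g_j$ are i.i.d. $N(0,1)$ and independent of $b$. In particular,*

$$\beta_r'B\beta_s=G_{rs}\langle B\rangle+O_2(p^{-1/2}).\tag{S.4}$$

*Proof.* Given $b$, the variable $p\beta_r'B\beta_s$ is a quadratic form in $\zeta$ whose symmetric matrix has norm at most $K$. Let $\eta_j$ be its eigenvalues, and let $g_j$ be the coordinates of $\zeta$ in an orthonormal eigenbasis. The form minus its conditional mean is $\sum_j\eta_j(g_j^2-1)$.

On $\mathcal E$, because $\sum_j(B_{jj}-\langle B\rangle)=0$,

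$${\rm E}(p\beta_r'B\beta_s\mid b)-pG_{rs}\langle B\rangle=\frac{p\omega_{rs}}{m_{rs}}\sum_jA_j.$$

By (S.1), $\sum_jA_j=O_4(\sqrt p)$ and $(p\omega_{rs}/m_{rs}-1)1_{\mathcal E}=O_4(p^{-1/2})$. Dropping the factor $p\omega_{rs}/m_{rs}$ thus costs $O_2(1)$. On the exponentially rare event $\mathcal E^c$, the error is at most $Kp$. ∎

Let $\mathcal F_0=\sigma(b,\zeta)$, and let $\mathcal F_i$ also contain the genotypes and errors of subjects $1,\dots,i$. Define

$$c_{ri}=\alpha_r1(i\in I_r),\qquad \xi_{ri}=c_{ri}(x_i\phi_{ri}-R\beta_r),$$

$$\mu_{ri}=R\beta_r+\frac1p\sum_{k\le i}\xi_{rk},\qquad q_{rs,i}=\frac1p\sum_{k\le i}c_{rk}c_{sk}.$$

The vector $\mu_{rN}$ has entries $z_{rj}/\sqrt{n_r}$, so $T=\mu_{1N}'W\mu_{2N}$. Also $q_{rr,N}=\alpha_r$ and $q_{12,N}=\alpha_{\rm o}$.

Write $K_\beta$ for any bound of the form $K(1+|\beta_1|+|\beta_2|)^K$. By (S.3), each of its moments is bounded. Given $\mathcal F_0$, the $\xi_{rk}$ are centered and independent over $k$, and by Lemma 1(a) their coordinates have $L^4$ norm at most $K_\beta$. By (S.1), each coordinate of $\mu_{ri}-R\beta_r$ has conditional $L^4$ norm at most $K_\beta p^{-1/2}$. Hence

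$${\rm E}(|\mu_{ri}|^4\mid\mathcal F_0)\le K_\beta.\tag{S.5}$$

**Lemma 3 (subjects).** *For banded $B$ and $r,s\in\{1,2\}$, let $D_k=Q_k-{\rm E}(Q_k\mid\mathcal F_{k-1})$, where*

$$Q_k=c_{rk}\phi_{rk}\,x_k'B\mu_{s,k-1}+c_{sk}\phi_{sk}\,x_k'B\mu_{r,k-1}+c_{rk}c_{sk}\langle BR\rangle\phi_{rk}\phi_{sk}.$$

*Then $D_k=O_4(1)$ and, for $0\le i\le N$,*

$$\begin{aligned}
p\,\mu_{ri}'B\mu_{si}={}&p\,\beta_r'RBR\beta_s+p\,q_{rs,i}\langle BR\rangle(\beta_r'R\beta_s+V_{rs}-G_{rs})\\
&+\sum_{k\le i}D_k+O_2(1).
\end{aligned}\tag{S.6}$$

*In particular,*

$$\mu_{ri}'B\mu_{si}=G_{rs}\langle RBR\rangle+V_{rs}\,q_{rs,i}\langle BR\rangle+O_2(p^{-1/2}).\tag{S.7}$$

*Proof.* Lemma 1(a) gives ${\rm E}(Q_k^4\mid\mathcal F_{k-1})\le K_\beta(1+|\mu_{r,k-1}|+|\mu_{s,k-1}|)^4$. Thus $D_k=O_4(1)$ by (S.5).

When subject $k$ is added, the left side of (S.6) changes by

$$\xi_{rk}'B\mu_{s,k-1}+\xi_{sk}'B\mu_{r,k-1}+\frac1p\xi_{rk}'B\xi_{sk}
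=D_k+c_{rk}c_{sk}\langle BR\rangle{\rm E}(\phi_{rk}\phi_{sk}\mid\mathcal F_0)+\frac{c_{rk}c_{sk}}pe_k,$$

where ${\rm E}(\phi_{rk}\phi_{sk}\mid\mathcal F_0)=\beta_r'R\beta_s+V_{rs}-G_{rs}$ and

$$e_k=\phi_{rk}\phi_{sk}\{x_k'Bx_k-{\rm tr}(BR)\}-\phi_{rk}x_k'BR\beta_s-\phi_{sk}x_k'BR\beta_r+\beta_r'RBR\beta_s.$$

Condition on $\mathcal F_0$, so that the $e_k$ are independent. By Lemma 1(a) and (b), the first term of $e_k$ has $L^2$ norm at most $K_\beta\sqrt p$, and the others have norm at most $K_\beta$. The mean of the first term is ${\rm Cov}(x_k'Bx_k,\phi_{rk}\phi_{sk})$. By (S.2), this equals $2\beta_r'RBR\beta_s$ plus a cumulant sum, which Lemma 1(c) with $A=B$ bounds by $K_\beta$.

So $e_k$ has mean at most $K_\beta$ in absolute value and variance at most $K_\beta p$. Since $N\le Kp$, it follows that $p^{-1}\sum_{k\le i}c_{rk}c_{sk}e_k=O_2(1)$. Summing over $k$ proves (S.6). Then (S.4) and the orthogonality of the $D_k$ give (S.7). ∎

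### S3. Proofs of Proposition 1 and Theorems 1–3

*Proof of Proposition 1.* Take $(r,s,i,B)=(1,2,N,W)$ in (S.6). Since $\langle WR\rangle=t_0$,

$$pT=p\,\beta_1'M\beta_2+p\lambda\rho_{\rm e}+\sum_{i=1}^ND_i+O_2(1).$$

Apply Lemma 2 with $B=M$. Since $\theta=\rho_{\rm g}\langle M\rangle+\lambda\rho_{\rm e}$,

$$p(T-\theta)=\sum_{j=1}^pA_j+\sum_{j=1}^{2p}\eta_j(g_j^2-1)+\sum_{i=1}^ND_i+O_2(1).\tag{S.8}$$

Reveal the pairs $(b_{1j},b_{2j})$, then the $g_j$, and then the subjects. Because $\sigma(b,g)=\mathcal F_0$, the summands form one martingale difference sequence. It has $O(p)$ terms, each $O_4(1)$. This proves $T-\theta=O_2(p^{-1/2})$. After division by $\sqrt p$, it also gives the fourth-moment condition of the central limit theorem.

It now suffices to show that the conditional variances in the three sums, added and divided by $p$, differ from $v_1,v_2,v_3$ by $o(1)$ in $L^1$. The central limit theorem then applies along every subsequence on which the bounded sequence $v$ converges, which proves the proposition.

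*The causal set.* The $A_j$ are independent, and $p^{-1}\sum_j{\rm Var}(A_j)=v_1$ exactly.

*The effect sizes.* The variance formula for a Gaussian bilinear form gives

$$\frac2p\sum_j\eta_j^2=p\,{\rm Var}(\beta_1'M\beta_2\mid b)=p\sum_{j,k}M_{jk}^2(\Omega_{j,11}\Omega_{k,22}+\Omega_{j,12}\Omega_{k,12}).$$

Here $p\Omega_{j,rs}$ is $G_{rs}b_{rj}b_{sj}/\omega_{rs}$ times the factor $1_{\mathcal E}\,p\omega_{rs}/m_{rs}$, which is bounded and tends to 1 in probability. Without these factors, the right side has mean $v_2$. It is then a sum of $O(p)$ terms of size $O(1/p)$, each correlated with only $O(1)$ others, so its variance is $O(1/p)$.

*The subjects.* Condition on $\mathcal F_{i-1}$, and abbreviate $c_r=c_{ri}$, $\phi_r=\phi_{ri}$, $q_{rs}=q_{rs,i-1}$ and $L_r=x_i'W\mu_{r,i-1}$. Then

$$Q_i=c_1\phi_1L_2+c_2\phi_2L_1+c_1c_2t_0\phi_1\phi_2.$$

The conditional covariances of these four linear forms are as follows, where $\simeq$ means equality up to $O_2(p^{-1/2})$:

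$$\begin{aligned}
{\rm Cov}(\phi_r,\phi_s)&=\beta_r'R\beta_s+V_{rs}-G_{rs}&&\simeq V_{rs},\\
{\rm Cov}(\phi_r,L_s)&=\beta_r'RW\mu_{s,i-1}&&\simeq G_{rs}t_1,\\
{\rm Cov}(L_r,L_s)&=\mu_{r,i-1}'WRW\mu_{s,i-1}&&\simeq G_{rs}t_3+V_{rs}q_{rs}t_2.
\end{aligned}$$

The first line is (S.4). The second is (S.4) with $B=RWR$, because $p^{-1}\sum_{k<i}\beta_r'RW\xi_{sk}$ has mean zero and variance at most $K_\beta/p$ given $\mathcal F_0$. The third is (S.7) with $B=WRW$.

Expand the variance of $Q_i$ by (S.2). Every product in $Q_i$ begins with a phenotype, so every cumulant term has $y_1=\beta_1$ or $\beta_2$. Lemma 1(c), with $A=y_1y_2'$, bounds such a term by $K\max_j|y_{1j}|\,|y_2||y_3||y_4|$. This is $O_1(p^{-1/4})$ by (S.3), (S.5) and Hölder's inequality. Therefore

$$\begin{aligned}
{\rm E}(D_i^2\mid\mathcal F_{i-1})={}&c_1^2(h_2^2t_3+q_{22}t_2+\rho_{\rm g}^2t_1^2)+c_2^2(h_1^2t_3+q_{11}t_2+\rho_{\rm g}^2t_1^2)\\
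&+2c_1c_2(\rho\rho_{\rm g}t_3+\rho^2q_{12}t_2+h_1^2h_2^2t_1^2)+c_1^2c_2^2t_0^2(1+\rho^2)\\
&+2c_1c_2t_0t_1\{c_1(h_2^2+\rho\rho_{\rm g})+c_2(h_1^2+\rho\rho_{\rm g})\}+O_1(p^{-1/4}).
\end{aligned}$$

Sum over $i$ and divide by $p$. Telescoping $q_{11,i}q_{22,i}$ and $q_{12,i}^2$ gives

$$\frac1p\sum_i(c_1^2q_{22}+c_2^2q_{11})=\alpha_1\alpha_2+O(p^{-1}),\qquad \frac2p\sum_ic_1c_2q_{12}=\alpha_{\rm o}^2+O(p^{-1}).$$

For the other terms, use $p^{-1}\sum_ic_r^2=\alpha_r$, $p^{-1}\sum_ic_1c_2=\alpha_{\rm o}$, and $c_r=\alpha_r$ on the overlap. The total is $v_3+O_1(p^{-1/4})$. ∎

*Proof of Theorems 1–3.* Note that $t_1=p^{-1}\sum_jw_jl_j$.

* In Theorem 1, $t_1=1$, $\hat h^2=T-\lambda$ and $\theta=h^2+\lambda$. Substituting $\alpha_1=\alpha_2=\alpha_{\rm o}=1/\tau_p$ and the one-trait parameters shows that $\tau_pv$ is (2.2).
* In Theorem 2, take $W=I$. Then $R=M=I$, $\hat\rho_{\rm g}=T$ and $\theta=\rho_{\rm g}$.
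* In Theorem 3(a), take $w_j=l_j-\bar l$. Then $\theta=\rho_{\rm g}s_p/p$, so $\hat\rho_{\rm g}-\rho_{\rm g}=(p/s_p)(T-\theta)=O_{\rm P}(\sqrt p/s_p)$.
* In Theorem 3(b), the stated weights give $\hat\rho_{\rm g}=T$ and $\theta=\rho_{\rm g}$.

The weights are bounded in each case. It remains to bound $v$ from below in the three normality statements, where $t_1=1$ and $t_0\ge0$. Every displayed summand of $v_1,v_2,v_3$ is then nonnegative, because $t_2,t_3\ge0$, $\alpha_{\rm o}^2\le\alpha_1\alpha_2$ and $|\rho\rho_{\rm g}|\le h_1h_2$. By Cauchy–Schwarz,

$$1=\langle (R^{1/2}WR^{1/2})R\rangle^2\le t_2\langle R^2\rangle\le(2C+1)t_2.$$

Hence $v\ge\alpha_1\alpha_2/(2C+1)$, and Proposition 1 applies. ∎

### S4. Proof of Proposition 2

In this section, $\sigma_k^2$, $\vartheta_1$, $\phi_k$, $\lambda_k$ and $\mu_k$ (with a single subscript) are the constants of Theorems J6 and J7. Their definitions give $\vartheta_1/\phi_0^2=\lim a\nu$, and so $\sigma_1^2=\lim av_1$.

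Let $\mathcal X$ denote all the genotypes. Then ${\rm E}(D_i\mid\mathcal X,b)=x_i'\Gamma_ix_i-{\rm tr}(\Gamma_iR)$, where

$$\Gamma_i=\sum_{r\ne s}c_{ri}\,{\rm diag}_j(\Omega_{j,12})\Big\{R+\frac1p\sum_{k<i}c_{sk}(x_kx_k'-R)\Big\}W.$$

These conditional means are orthogonal, since $\Gamma_i$ depends only on $b$ and the earlier genotypes. Each entry of the centered average has variance $O(1/p)$, so the Frobenius norm satisfies ${\rm E}\|\Gamma_i\|_F^2\le K/p$. For fixed $\Gamma$, (S.2) and the vanishing of distant cumulants give ${\rm Var}(x'\Gamma x)\le K\|\Gamma\|_F^2$. Hence $\sum_i{\rm E}(D_i\mid\mathcal X,b)=O_2(1)$.

Subtract from (S.8) its conditional mean given $(\mathcal X,b)$. The $L^1$ limits in Section S3 then yield

$$p\,{\rm E}\,{\rm Var}(T\mid\mathcal X,b)=v_2+v_3+o(1).\tag{S.9}$$

Let $X,Y$ be the two genotype matrices, with shared subjects listed first. Put $\tilde U=(\sqrt{n_1n_2}/p)\,{\rm diag}(l_j-\bar l)$. J's matrices are $H_1=X'X\tilde UY'Y$, $H_3=X\tilde UY'Y$, $H_4=Y\tilde UX'X$ and $H_5=X\tilde UY'$, and

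$$\sqrt{n_1n_2}\,{\rm tr}(\tilde U^2)\,T=\beta_1'H_1\beta_2+\epsilon_1'H_3\beta_2+\epsilon_2'H_4\beta_1+\epsilon_1'H_5\epsilon_2.$$

Given $(\mathcal X,b)$, this Gaussian form has variance

$$\begin{aligned}
&\sum_{j,k}(H_{1,jk}^2\Omega_{j,11}\Omega_{k,22}+H_{1,jk}H_{1,kj}\Omega_{j,12}\Omega_{k,12})\\
&+(1-h_1^2)\sum_{i,j}H_{3,ij}^2\Omega_{j,22}+(1-h_2^2)\sum_{i,j}H_{4,ij}^2\Omega_{j,11}+2\rho_{\rm e}\sum_{i\le n_{\rm o}}\sum_jH_{3,ij}H_{4,ij}\Omega_{j,12}\\
&+(1-h_1^2)(1-h_2^2)\sum_{i,k}H_{5,ik}^2+\rho_{\rm e}^2\sum_{i,k\le n_{\rm o}}H_{5,ik}^2.
\end{aligned}$$

Take expectations, using the independence of $b$ and $\mathcal X$ and the form of $p\Omega_{j,rs}$ in Section S3. Term by term, $n_\cdot{\rm E}\,{\rm Var}(T\mid\mathcal X,b)$ tends to the $\sigma_2^2$ of Theorem J7, with the two stated changes. By (S.9), this limit is $\lim a(v_2+v_3)$.

In Theorem J6, $\alpha_{\rm o}\to0$. Apply the preceding calculation to the error-free model with effects $\beta_r/h_r$, and multiply by $h_1^2h_2^2$. It shows that the terms of (J2.18) containing $\lambda_1,\lambda_2,\mu_1,\mu_2$ add up to

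$$\lim a\big[v_2+h_1^2h_2^2\{\alpha_1\alpha_2t_2+(\alpha_1+\alpha_2)t_3\}+(\alpha_1+\alpha_2)\rho_{\rm g}^2\big].$$

If $h_1h_2=0$, both sides vanish.

By definition, $\phi_1/\phi_0^2=\lim\alpha_1\alpha_2t_2$ and $\phi_2/\phi_0^2=\lim a\alpha_1\alpha_2t_3$. The replacement of squared factors in Section 3.1 gives $\phi_3=\phi_1\lim a$. The other terms of (J2.18) therefore add up to

$$\lim a\big[(1-h_1^2h_2^2)\alpha_1\alpha_2t_2+\{h_1^2(1-h_2^2)\alpha_2+(1-h_1^2)h_2^2\alpha_1\}t_3\big].$$

The last two displays sum to $\lim a(v_2+v_3)$. ∎
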